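# Testing gradient variance at tolerance τ takes Θ(τ⁻¹ log τ⁻¹) circuit runs in the worst case

Claude

*Autonomous unpublished manuscript*

## Abstract

Before training a parameterized quantum circuit, one would like to know whether its gradient variance exceeds a tolerance $\tau$. Xie, Szpankowski and Grama decide this with $O(\tau^{-2})$ runs of the circuit, or $O(\tau^{-4})$ with finite differences. We determine the optimal worst-case number of runs. A run is one shot of a bounded observable at angles of the tester's choice, the differentiated generator is bounded, and the input state or the observable is unknown.

At constant accuracy and confidence the optimum is $\Theta(\tau^{-1}\log\tau^{-1})$. It is $\Theta(\tau^{-1}\log^2\tau^{-1})$ if all angles must be chosen before any outcome is seen. Our bounds are also tight in the accuracy, in the confidence, and in a promised fourth-moment bound $K$, which replaces $1/\tau$ inside the logarithms. The lower bounds hold for an ansatz with a two-dimensional Lie algebra whose segments are exactly Haar distributed. If the observable is known and arbitrary measurements on copies of the state are allowed, the optimum is $\Theta(\tau^{-1})$ copies.

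## 1 Introduction

A variational quantum algorithm can only follow gradients that stand out from shot noise. On a barren plateau, their variance over random initializations is exponentially small in the number of qubits [2]. For deep circuits the variance can be computed from the Lie algebra of the ansatz [3] or from the tensor square of its representation [1]. For certain gate sets it can be sampled classically [4]. Otherwise it has to be measured.

Xie, Szpankowski and Grama [1] propose such a measurement. They run the circuit twice at each random parameter point and multiply the outcomes. This separates variances above $3\tau/2$ from variances below $\tau/2$ with $O(\tau^{-2})$ runs when an exact shift rule is available. They also remark that sampling cannot resolve an exponentially small variance cheaply, but give no lower bound.

Other estimators leave the optimal cost open as well. Röseler, Willsch and Michielsen [5] show that $O(1/\tau)$ exact gradient samples suffice, which does not count the shots behind each sample. Estimators that spend the same number of shots on every point are used in nested simulation [6] and in quantum learning [7]. A second-moment calculation gives $O(\tau^{-3/2})$ runs for them, with about $\tau^{-1/2}$ shots per point.

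In this work we settle how far the test of [1] can be improved. Let $\varepsilon$ be the relative accuracy and $\delta$ the failure probability, and put
$$B_0=\varepsilon^{-2}\tau^{-1}\ln(1/\delta).$$
For a bounded generator and observable, and with no promise on the landscape, the worst-case costs are as follows.

| Access | Optimal cost |
|---|---|
| Runs, angles chosen in advance | $\Theta(B_0\log^2(1/\tau))$ |
| Runs, angles chosen adaptively | $\Theta(B_0\log(1/\tau))$ |
| Any measurement on copies of the state, observable known | $\Theta(B_0)$ |

The lower bounds for runs allow the tester to set every angle freely. They hold in the regime in which [1] has an exact variance formula, where both circuit segments are Haar distributed.

Our methods have classical antecedents. Spending fewer samples on more items, scale by scale, is Levin's work-investment strategy [8]. Reweighting a random level to remove bias follows Rhee and Glynn [9]. Lee and Valiant [10] estimate the fraction of biased coins in a population with a known bias gap, and we borrow their early-stopping walk and their idea of reducing an adaptive lower bound to a single coin. Jamieson, Haas and Recht [11] bound the detection of a rare component by a $\chi^2$ calculation.

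A recent preprint on nested expectations [12] also compares adaptive with preassigned sampling, using staged estimators and stopped samples from mixtures of signed drifts. We have seen only part of it, and our single-coin lemmas may overlap with it. Our contribution is the tight cost of the trainability test in every parameter, for each of the three kinds of access.

Section 2 states the results and presents the hard ansatz and the algorithm. Section 3 discusses limitations. The Methods in Section 4 contain the proofs.

## 2 Results

### 2.1 Preliminary

Consider a circuit $U(\theta)$ and the cost
$$C(\theta)=\operatorname{tr}\{M\,U(\theta)\rho\,U(\theta)^\dagger\},$$
where $\theta$ is drawn from a distribution that the tester can sample. Fix a parameter that occurs in a single gate $e^{sH}$, with $H$ anti-Hermitian. Write $\partial C$ for the corresponding derivative and $V=\operatorname{Var}_\theta\partial C$.

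We assume that $\|M\|\le1$ and that the eigenvalues of $iH$ lie in an interval of length $1$. For spectral width $w$ and general $M$, replace $\tau$ by $\tau/(w\|M\|)^2$. We assume neither a design property nor that $\mathbb E\,\partial C=0$.

A *run* takes any real parameter vector, prepares the output state and returns one outcome of measuring $M$. A *test* must accept if $V>(1+\varepsilon)\tau$ and reject if $V<(1-\varepsilon)\tau$, in each case with probability at least $1-\delta$. Its cost is the largest number of runs that it can make. It is *non-adaptive* if it chooses all its parameter vectors, possibly at random, before seeing any outcome. The problem of [1] is the case $\varepsilon=1/2$.

For independent draws $\theta,\theta'$, define
$$x=\tfrac12\big(\partial C(\theta)-\partial C(\theta')\big),\qquad W=\max(V,\tau).$$
Then $\mathbb Ex^2=V/2$, and $|x|\le1$ by Lemma 2 below. We allow the promise
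$$\mathbb E\,x^4\le K\,W^2. \tag{1}$$
By convexity, (1) holds whenever $\partial C$ has kurtosis at most $K$. **For $K=1/\tau$ it holds for every instance**, because $\mathbb Ex^4\le\mathbb Ex^2\le W$. Throughout,
$$0<\varepsilon\le\tfrac12,\qquad 0<\delta\le\tfrac1{10},\qquad 2^8\le K\le1/\tau,$$
and all implied constants are absolute.

### 2.2 The optimal number of runs

**Theorem 1 (Upper bound).** *Under (1), an adaptive algorithm with $O(B_0\log K)$ runs returns $\widehat V$ such that*
$$\Pr\big[\,|\widehat V-V|\le\varepsilon W/2\,\big]\ge1-\delta .$$
*A non-adaptive algorithm achieves the same with $O(B_0\log^2K)$ runs. Neither needs to know $\rho$, $M$ or the spectrum of $H$ beyond the normalization above.*

Accepting when $\widehat V>\tau$ gives a test. Indeed, $V>(1+\varepsilon)\tau$ implies $V-\tau>\frac23\varepsilon V$, and $V<(1-\varepsilon)\tau$ implies $\tau-V>\varepsilon W$.

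**Theorem 2 (Lower bound).** *There is a family of instances satisfying (1) on which every test needs $\Omega(B_0\log K)$ runs, and every non-adaptive test needs $\Omega(B_0\log^2K)$ runs. The instances share one known ansatz with group $\mathrm U(1)^2$ and uniform angles, and their observables satisfy $M^2=\mathbb I$. The family can be taken in either of two forms:*

1. *the input is $|+\rangle^{\otimes n}$ with $n=\log_2B_0+O(1)$, and only $M$ is unknown;*
2. *$M$ is known, and only a product input state on $O(B_0)$ qubits is unknown.*

*For $\varepsilon=1/2$, both bounds persist when the instances to be rejected are promised to have $C\equiv0$.*

Take $\tau=2^{-n}$, $K=1/\tau$ and constant $\varepsilon,\delta$. On $n+O(1)$ qubits the optimal cost is then $\Theta(n2^n)$, against $O(4^n)$ in [1]. This makes the remark of [1] on exponentially small variances quantitative.

### 2.3 A hard ansatz

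Take an address register of dimension $D=2^d$ and one signal qubit, with all qubits in the state $|+\rangle$. The generators are
$$H_1=i\sum_{k=0}^{D-1}k\,|k\rangle\langle k|\ \text{ on the address},\qquad H_2=i|1\rangle\langle1|\ \text{ on the signal qubit}.$$
Up to a phase, $H_1$ generates single-qubit $Z$ rotations with binary weights. Use the layered ansatz of [1],
$$U(\theta)=\prod_{l=1}^Le^{\theta_{l,1}H_1}e^{\theta_{l,2}H_2},$$
with independent angles uniform on $[-\pi,\pi]$, and differentiate with respect to $\theta_{l,2}$. For $1<l<L$, the segments on both sides of that gate are exactly Haar distributed on $\mathrm U(1)^2$.

Let $|\hat y\rangle=D^{-1/2}\sum_ke^{2\pi iyk/D}|k\rangle$ be the Fourier basis. For a hidden vector $b\in[-\frac12,\frac12]^D$, set
$$M_b=\sum_y|\hat y\rangle\langle\hat y|\otimes\Big(b_yX+\sqrt{1-b_y^2}\,Z\Big).$$
With $\alpha=\sum_l\theta_{l,1}$ and $\varphi=\sum_l\theta_{l,2}$, the cost is
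$$C=g(\alpha)\cos\varphi,\qquad g(\alpha)=\sum_yF_\alpha(y)\,b_y,\qquad F_\alpha(y)=\Big|\frac1D\sum_{k}e^{ik(\alpha-2\pi y/D)}\Big|^2. \tag{2}$$

For the second form of Theorem 2, add $D$ idle qubits in the state $\bigotimes_y(\mathbb I+b_yZ)/2$ and measure the fixed observable $\sum_y|\hat y\rangle\langle\hat y|\otimes X\otimes Z_y$. The cost is again (2). In both forms the outcome is a sign, so its law is determined by (2).

**Where the logarithm comes from.** The variance can come from rare large gradients, from common small ones, or from any scale in between. We spread it evenly over about $\log K$ scales. A scale with squared gradient $s$ can only be examined by spending about $1/s$ runs on one address. Shorter visits say little because the sign of $b_y$ is random, and longer visits are wasted. Each scale therefore needs its own budget.

### 2.4 Algorithms

For fixed $\theta,\theta'$, one run simulates a toss of a $\pm1$ coin with mean $x$ (Lemma 2). We therefore need a cheap unbiased estimate of $x^2$ whose second moment is small when $x$ is small. Put
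$$s_j=K\tau\,4^{-j},\qquad m=\lceil\log_4K\rceil,$$
so that $s_0\le1$ and $s_m\le\tau$.

A *batch at level $j$* consists of $\lceil32/s_j\rceil$ tosses. It is *high* if its squared mean is at least $s_j$, and *low* otherwise. The *screen at level $j$* takes up to $4m$ batches, one at a time. It fails as soon as the low batches outnumber the high ones, and it passes if this never happens.

> **Algorithm 1: Multiscale estimate of $x^2$.** For $j=1,\dots,m$:
>
> 1. With probability $3/4$, return $Z=0$.
> 2. If $j<m$, run the screen at level $j$. If it fails, go to the next $j$.
> 3. Take two means $Y,Y'$ of $\lceil1/s_j\rceil$ fresh tosses each, and return $Z=4^jYY'$.

**Lemma 1.** *For every $x\in[-1,1]$,*
$$\mathbb EZ=x^2,\qquad \mathbb EZ^2\le152x^4+46s_0x^2+3s_0\tau,$$
*and the expected number of tosses is at most $450m/s_0$. A non-adaptive version has the same output law and uses at most $136m^2/s_0$ tosses in expectation.*

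For $K=1/\tau$, this is an exactly unbiased estimate with second moment $O(x^2+\tau)$, obtained from $O(\log\tau^{-1})$ tosses on average. The product of two tosses used in [1] has second moment $1$.

**Measurements other than runs.** The logarithm disappears if other observables may be measured.

**Theorem 3 (General measurements).** *Suppose that the ansatz and $M$ are known and that copies of $\rho$ are given. Without any promise, the guarantee of Theorem 1 can be achieved by non-adaptive single-copy measurements on $O(B_0)$ copies. Conversely, there is a one-qubit family on which every test needs $\Omega(B_0)$ copies, even with collective measurements.*

On the second family of Theorem 2, runs of the ansatz are thus provably a suboptimal use of the input state.

## 3 Discussion

For runs of the ansatz, the test of [1] can be improved from $\tau^{-2}$ to $\tau^{-1}\log\tau^{-1}$ and no further in the worst case. The remaining logarithm reflects the tails of the gradient distribution. It vanishes when the kurtosis is bounded, but a small Lie algebra and exact Haar randomness do not remove it.

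Several limitations remain. First, our constants are large and have not been optimized, so we claim no saving at the sizes simulated in [1]. Second, we count runs and copies, not gates. The shift rule of Lemma 2 occasionally uses large angles, and the measurements of Theorem 3 can be much more complex than the ansatz.

Third, the lower bounds concern black-box access. They do not apply to a tester that knows both $\rho$ and $M$, or to one that can coherently invert the preparation of $\rho$.

Finally, the hard ansatz shares one angle among several qubits. For circuits made only of Pauli rotations with independent angles, the example in Theorem 3 shows that $\Omega(B_0)$ runs are necessary. We do not know whether the logarithm is necessary there.

## 4 Methods

### 4.1 From runs to coins

**Lemma 2.** *We have $|\partial C|\le1$. For fixed $\theta,\theta'$, one run produces a sign with mean $x$, at angles that do not depend on any outcome.*

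*Proof.* We use the classical interpolation formula for band-limited functions, which was applied to shift rules by Theis [13]. Let $p_k=4/(\pi^2(2k+1)^2)$ for $k\in\mathbb Z$, so that $\sum_kp_k=1$. The Fourier series of the triangle wave gives, for $|\omega|\le1$,
$$\sum_{k\in\mathbb Z}(-1)^kp_k\,e^{i\omega(2k+1)\pi/2}=\frac{8i}{\pi^2}\sum_{k\ge0}\frac{(-1)^k\sin((2k+1)\pi\omega/2)}{(2k+1)^2}=i\omega .$$
Let $e$ be the unit vector of the differentiated parameter. The function $s\mapsto C(\theta+se)$ is a finite combination of functions $e^{i\omega s}$ with $|\omega|\le1$. Hence
$$\partial C(\theta)=\sum_k(-1)^kp_k\,C\big(\theta+(2k+1)\tfrac\pi2e\big),$$
and in particular $|\partial C|\le1$.

Draw $k$ from $p$ and run the circuit at the shifted point. Round the outcome $O\in[-1,1]$ to a random sign with mean $O$, and multiply by $(-1)^k$. The result has mean $\partial C(\theta)$. Do this at $\theta$ or at $\theta'$ with equal probability, and flip the sign in the second case. ∎

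### 4.2 Upper bounds

*Proof of Lemma 1.* Call level $j$ *blind* if $x^2\le s_j/4$, and *clear* if $x^2\ge4s_j$. By Chebyshev's inequality, a batch is high with probability at most $1/8$ at a blind level. It is low with probability at most $1/32$ at a clear level. The number of high batches minus the number of low batches is a random walk, and the screen fails when this walk reaches $-1$. We use three facts.

- A blind screen passes with probability at most $2^{4m}8^{-2m}=4^{-m}$, since passing needs at least $2m$ high batches.
- A blind screen uses at most $4/3$ batches in expectation, by Wald's identity with drift at most $-3/4$.
- A clear screen fails with probability at most $1/31$, by the gambler's ruin formula.

Imagine all screens performed independently in advance. Let $J$ be the first level that passes, with $J=m$ if none does. The algorithm survives step 1 through level $J$ with probability $4^{-J}$, and it otherwise returns $0$. Since $\mathbb E[Y^2\mid J]\le x^2+s_J$ and $4^Js_J=s_0$, we obtain $\mathbb EZ=x^2$ and
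$$\mathbb EZ^2\le\mathbb E\big[4^J(x^2+s_J)^2\big]\le2x^4\,\mathbb E4^J+2s_0\,\mathbb Es_J. \tag{3}$$

Suppose $x\ne0$, and let $r\ge1$ be the least integer with $s_r<4x^2$. Levels below $r$ are blind, and levels from $r+2$ on are clear. Therefore
$$\Pr[J\ge r+2+i]\le31^{-i}\quad(i\ge0),\qquad \mathbb E4^J\le4^{r+2}\sum_{i\ge0}(4/31)^i\le19\cdot4^r.$$
If $r\ge2$, then $x^2\le s_{r-1}/4=s_r$, so that $4^rx^2\le s_0$. Including the case $r=1$, we have $4^rx^4\le4x^4+s_0x^2$.

Splitting into the events $J\ge r$, $J=m$ and $J<\min(r,m)$ gives
$$\mathbb Es_J\le4x^2+s_m+4^{-m}\sum_{j\ge1}s_j\le4x^2+\tfrac43\tau .$$
This also holds for $x=0$, where we take $r=\infty$. Substituting into (3) proves the second-moment bound.

The screen at level $j$ is performed with probability $4^{-j}\Pr[J\ge j]$, and each of its batches costs at most $33/s_j$ tosses. Recall that $4^{-j}/s_j=1/s_0$. The screens below level $r$ therefore cost at most $(33/s_0)(4m/3)$ in expectation. The others cost at most
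$$\frac{33}{s_0}\cdot4m\sum_{j\ge r}\Pr[J\ge j]\le\frac{33}{s_0}\cdot4m\Big(2+\frac{31}{30}\Big).$$
Step 3 costs at most $4/s_0$ in expectation. The total is at most $450m/s_0$.

For the non-adaptive version, make the random choices of step 1 first. At every level that they allow, take all $4m$ batches and both means of step 3. Then compute the same output. The expected cost is at most $\sum_{j\le m}4^{-j}(132m+4)/s_j\le136m^2/s_0$. ∎

*Proof of Theorem 1.* Apply Algorithm 1 to a fresh pair $\theta,\theta'$. By Lemma 1, (1) and $s_0=K\tau$,
$$\mathbb E[2Z]=V,\qquad \mathbb EZ^2\le152KW^2+23K\tau W+3K\tau^2\le178KW^2.$$
Average $2Z$ over $N=\lceil3\cdot10^4K/\varepsilon^2\rceil$ independent pairs. By Chebyshev's inequality, the error exceeds $\varepsilon W/2$ with probability at most $1/10$.

The expected number of runs is at most $450Nm/s_0=O(\varepsilon^{-2}\tau^{-1}\log K)$. Abort at ten times this bound, which happens with probability at most $1/10$. The median of $O(\log(1/\delta))$ repetitions has the claimed guarantee.

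The non-adaptive version is treated in the same way with $136m^2$ in place of $450m$. Its decision to abort depends on no outcome, so it remains non-adaptive. ∎

### 4.3 Information in one coin

Let $P_z$ be the law of an infinite sequence of independent signs with mean $z$. For $0<z\le1/2$, let $Q_z=(P_z+P_{-z})/2$. Write $S_t$ for the sum of the first $t$ signs and $\beta=\operatorname{artanh}z$. The likelihood ratio of $Q_z$ to $P_0$ after $t$ tosses is
$$\Lambda_t=\frac{\cosh(\beta S_t)}{(\cosh\beta)^t}.$$
We write $\mathbb E_0$ for expectation under $P_0$.

**Lemma 3.** *For every bounded stopping time $\sigma$,*
$$\mathbb E_0\frac{(\Lambda_\sigma-1)^2}{1+\Lambda_\sigma}\le24\,\mathbb E_0\min(z^4\sigma^2,1).$$

*Proof.* Let $T=\lfloor z^{-2}\rfloor$ and $u=\min(\sigma,T)$. Under $P_0$, both $S_t^2-t$ and $S_t^4-6tS_t^2+3t^2+2t$ are martingales. Optional stopping and the Cauchy–Schwarz inequality give
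$$\mathbb E_0S_u^2=\mathbb E_0u,\qquad \mathbb E_0S_u^4\le6\,\mathbb E_0[uS_u^2]\le6\sqrt{\mathbb E_0u^2\;\mathbb E_0S_u^4}.$$
Thus $\mathbb E_0S_u^4\le36\,\mathbb E_0u^2$. Since $v^2/2-v^4/12\le\ln\cosh v\le v^2/2$ for all real $v$,
$$-\mathbb E_0\ln\Lambda_u\le\frac{\beta^2}2\mathbb E_0[u-S_u^2]+\frac{\beta^4}{12}\mathbb E_0S_u^4\le3\beta^4\,\mathbb E_0u^2 .$$

Put $h(\sigma)=\mathbb E_0(\sqrt{\Lambda_\sigma}-1)^2=2-2\mathbb E_0\sqrt{\Lambda_\sigma}$. The inequality $\ln v\le2(\sqrt v-1)$ gives $h(u)\le3\beta^4\mathbb E_0u^2$. The inequality $2v\le3+(v-1)^2$ gives
$$h(\sigma)-h(u)\le2\,\mathbb E_0\big[\sqrt{\Lambda_u}\,\mathbf 1_{\sigma>T}\big]\le3P_0[\sigma>T]+h(u).$$
As $\beta\le1.1z$, it follows that
$$h(\sigma)\le9z^4\mathbb E_0u^2+3P_0[\sigma>T]\le12\,\mathbb E_0\min(z^4\sigma^2,1).$$
Finally, $(v-1)^2/(1+v)\le2(\sqrt v-1)^2$ for $v\ge0$. ∎

We now define two priors on the mean of a coin. Set
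$$m'=\lfloor\tfrac14\log_2K\rfloor,\qquad a_\pm=1\pm\tfrac32\varepsilon,\qquad q_j^\pm=a_\pm\kappa/s_j ,$$
where $\kappa\in[2\tau,3\tau]$ is fixed in Section 4.4. For $j\le m'$ we have $q_j^\pm\le6/\sqrt K\le1/2$.

Under the prior $\pm$, choose $j$ uniformly from $\{1,\dots,m'\}$. With probability $q_j^\pm$, the mean is $\sqrt{s_j}$ times a random sign, and otherwise it is $0$. The prior is symmetric and has second moment $a_\pm\kappa$. The resulting law of the tosses is
$$P^\pm=\frac1{m'}\sum_{j=1}^{m'}\Big[(1-q_j^\pm)P_0+q_j^\pm Q_{\sqrt{s_j}}\Big].$$
Let $I(\sigma)$ be the Kullback–Leibler divergence $\mathrm{KL}(P^-\|P^+)$ for the sequence stopped at $\sigma$.

**Lemma 4.** *For every bounded stopping time $\sigma$ and every fixed $t$,*
$$I(\sigma)\le\frac{3456\,\varepsilon^2\tau}{m'}\,\mathbb E_{P^-}\sigma,\qquad I(t)\le\frac{864\,\varepsilon^2\tau}{m'\ln K}\,t .$$
*For $\varepsilon=1/2$, the same bounds hold with $a_-$ replaced by $0$.*

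*Proof.* Write $\Lambda^{(j)}$ for the likelihood ratio with $z=\sqrt{s_j}$. Joint convexity and $\mathrm{KL}\le\chi^2$ give
$$I(\sigma)\le\frac1{m'}\sum_j(q_j^+-q_j^-)^2\,\mathbb E_0\frac{(\Lambda^{(j)}_\sigma-1)^2}{1-q_j^++q_j^+\Lambda^{(j)}_\sigma}. \tag{4}$$
For either choice of $a_-$, we have $(a_+-a_-)^2/a_+\le9\varepsilon^2$. Hence $(q_j^+-q_j^-)^2/q_j^+\le27\varepsilon^2\tau/s_j$.

The denominator in (4) is at least $q_j^+(1+\Lambda^{(j)}_\sigma)$. By Lemma 3,
$$I(\sigma)\le\frac{648\,\varepsilon^2\tau}{m'}\,\mathbb E_0\sum_j\min\big(s_j\sigma^2,\,1/s_j\big)\le\frac{1728\,\varepsilon^2\tau}{m'}\,\mathbb E_0\sigma .$$
In the last step, the terms with $s_j\sigma\le1$ and those with $s_j\sigma>1$ form two geometric series, each with sum at most $4\sigma/3$. Since $P^-\ge P_0/2$ as measures, $\mathbb E_0\sigma\le2\mathbb E_{P^-}\sigma$. This proves the first bound.

For fixed $t\ge1$, put $u_j=ts_j$. Then
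$$\mathbb E_0(\Lambda_t^{(j)})^2=\tfrac12\big[(1+s_j)^t+(1-s_j)^t\big]\le\cosh u_j .$$
The denominator in (4) is at least $1/2$, so the expectation in (4) is at most $2(\cosh u_j-1)$. It is also at most $2/q_j^+$, because $(v-1)^2/(1+v)\le1+v$ and $\mathbb E_0\Lambda_t^{(j)}=1$. Therefore
$$I(t)\le\frac{54\,\varepsilon^2\tau\,t}{m'}\sum_j\frac{\min\{q_j^+(\cosh u_j-1),\,1\}}{u_j}.$$
Let $\ell=\frac14\ln K$. The terms with $u_j\ge\ell$ sum to at most $4/(3\ell)$. For $u_j<\ell$, use $\cosh u_j-1\le u_j^2e^\ell/2$ and $q_j^+\le6e^{-2\ell}$. These terms sum to at most $4\ell e^{-\ell}\le2.2/\ell$. The whole sum is thus at most $4/\ell=16/\ln K$, which proves the second bound. ∎

### 4.4 Lower bounds

*Proof of Theorem 2.* We use the ansatz of Section 2.3, with $D$ the least power of two that is at least $500B_0$. Draw the $b_y$ independently from one of the two priors.

**The promise.** Each $F_\alpha$ is a probability distribution on the addresses. By (2), $|\partial C|\le\max_y|b_y|\le\sqrt{K\tau}/2$. Hence $\mathbb Ex^4\le K\tau V/8$, and every instance satisfies (1).

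**The variance.** Since $\partial C=-g(\alpha)\sin\varphi$, we have $V(b)=\frac12\mathbb E_\alpha g(\alpha)^2$. Parseval's identity gives $\mathbb E_\alpha F_\alpha(y)=1/D$ and
$$c_D:=\sum_y\mathbb E_\alpha F_\alpha(y)^2=\frac1{D^3}\sum_{|k|<D}(D-|k|)^2=\frac23+\frac1{3D^2}.$$
Choose $\kappa=2\tau/c_D\in[2\tau,3\tau]$. The $b_y$ are independent and symmetric, so $\mathbb E_bV=c_Da_\pm\kappa/2=a_\pm\tau$.

The function $f(b)=\sqrt{2DV(b)}$ is a seminorm. By Jensen's inequality,
$$f(b)^2\le D\,\mathbb E_\alpha\sum_yF_\alpha(y)b_y^2=\|b\|_2^2,$$
so $f$ is convex and $1$-Lipschitz. Talagrand's inequality [14, Corollary 4.10] states that such a function of independent variables in an interval of length $1$ satisfies
$$\Pr\big[\,|f-\operatorname{med}f|\ge v\,\big]\le4e^{-v^2/4}.$$
Integrating this tail gives $|\sqrt{\mathbb Ef^2}-\operatorname{med}f|\le4$. Hence, with probability at least $1-\delta$,
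$$\big|\sqrt V-\sqrt{a_\pm\tau}\big|\le\frac{4+2\sqrt{\ln(4/\delta)}}{\sqrt{2D}}\le\frac{\varepsilon\sqrt\tau}6 .$$
Both $\sqrt{a_+}-\sqrt{1+\varepsilon}$ and $\sqrt{1-\varepsilon}-\sqrt{a_-}$ exceed $\varepsilon/6$. A test therefore identifies the prior with error at most $2\delta$ under each of the two priors.

The Bretagnolle–Huber inequality [15] states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for every event $E$. The two laws of the transcript must thus satisfy
$$\mathrm{KL}\ge\ln\frac1{8\delta}\ge\frac1{11}\ln\frac1\delta. \tag{5}$$

**Reduction to coins.** Give the tester $D$ coins with means $b_y$. A run at arbitrary angles can be simulated with one toss: draw $y$ from $F_\alpha$, toss coin $y$, and multiply by an independent sign with mean $\cos\varphi$. By (2), this has the correct law. A non-adaptive test becomes a procedure that chooses in advance how often each coin is tossed. It suffices to bound the divergence of the coin transcript, together with the internal randomness, for a procedure with at most $B$ tosses.

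**Reduction to one coin.** Generate the sequence of tosses of each coin in advance. These sequences are independent, with law $P^-$ or $P^+$. Let $\sigma_y$ be the total number of tosses read from coin $y$. For fixed internal randomness, the probability of a transcript is the product over $y$ of the probabilities of the observed prefixes. The log-likelihood ratio is therefore a sum over coins.

Fix the internal randomness and all sequences except the $y$-th. Whether toss $t+1$ of coin $y$ is ever requested depends only on its first $t$ tosses. So $\sigma_y$ is a bounded stopping time for that sequence, and the conditional expectation of the $y$-th summand under the prior $-$ equals $I(\sigma_y)$. Lemma 4 and $\sum_y\sigma_y\le B$ give
$$\mathrm{KL}\le\frac{3456\,\varepsilon^2\tau B}{m'} .$$
For a non-adaptive test, the $\sigma_y$ are fixed by the internal randomness, and
$$\mathrm{KL}\le\frac{864\,\varepsilon^2\tau B}{m'\ln K}.$$
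Since $m'\ge\frac18\log_2K$, comparison with (5) proves both bounds. Taking $a_-=0$ makes $b=0$ and hence $C\equiv0$, which proves the last assertion. ∎

### 4.5 General measurements

*Proof of Theorem 3.* The upper bound is an operator version of the second-moment sketch of Alon, Matias and Szegedy [16]. Split the circuit at the differentiated gate as $U=U_-U_+$. Then $\partial C(\theta)=\operatorname{tr}\{\rho A_\theta\}$ for the known Hermitian operator
$$A_\theta=U_+^\dagger\,[\,U_-^\dagger MU_-,\,H\,]\,U_+ .$$
Subtracting a scalar from $H$ makes $\|H\|\le1/2$, so $\|A_\theta\|\le1$.

Let $N=\lceil1/\tau\rceil$, draw $N$ independent pairs $(\theta_i,\theta_i')$, and put
$$A_i=\tfrac12(A_{\theta_i}-A_{\theta_i'}),\qquad \bar A=N^{-1/2}\sum_{i=1}^NA_i,\qquad \mu=\operatorname{tr}\{\rho\bar A\},\qquad \nu=\operatorname{tr}\{\rho\bar A^2\}.$$
The $A_i$ are independent and symmetrically distributed. Therefore
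$$\mathbb E\mu^2=V/2,\qquad \mathbb E\mu^4\le3(V/2)^2+\frac V{2N}\le2W^2 .$$
Moreover, $\nu=N^{-1}\|\sum_iA_i\rho^{1/2}\|_2^2$, and each summand has Hilbert–Schmidt norm at most $1$. In the expansion of $\nu^2$, only the terms whose four indices are paired have non-zero mean. There are at most $3N^2$ of them, so $\mathbb E\nu^2\le3$.

Measure $\bar A$ on each of $2N$ copies, and let $Y,Y'$ be the means of the two halves. Then $\mathbb E[2YY']=V$ and
$$\mathbb E(YY')^2\le\mathbb E(\mu^2+\nu/N)^2\le4W^2+6\tau^2\le10W^2 .$$
Average $O(\varepsilon^{-2})$ independent repetitions and take the median of $O(\log(1/\delta))$ such averages. This uses $O(B_0)$ copies.

For the converse, take one qubit with $H=i|1\rangle\langle1|$, a uniform angle, $M=X$ and
$$\rho_\pm=\tfrac12(\mathbb I+b_\pm X),\qquad b_\pm^2=2a_\pm\tau .$$
Then $V=a_\pm\tau$, so a test must distinguish the two states. Both are diagonal in the eigenbasis of $X$. Any measurement on $B$ copies can therefore be simulated from $B$ tosses of a coin with mean $b_\pm$. Their divergence is at most
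$$B\,\frac{(b_+-b_-)^2}{1-b_+^2}\le24\,\varepsilon^2\tau B ,$$
and (5) gives $B=\Omega(B_0)$. ∎
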